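# Convergence of the Cascade SVM: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of a corrected form of the convergence theorem for the Cascade SVM. The published theorem asserts that every Cascade reaches the global optimum in finite time. This is false: a binary Cascade can stall forever on six separable points. We prove that a Cascade converges if and only if infinitely many of its test layers avoid one explicit degeneracy. In particular, it converges if infinitely many test layers receive a support vector whose coefficient is not at its bound. The proof uses concavity and a comparison of two averages, and needs no KKT theorem, duality or uniqueness assumption. The published statement holds with no extra condition for SVMs without a threshold. It also holds for standard SVMs if the sets of each test layer share one additional, suitably chosen vector.

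## 1 Introduction

The Cascade SVM of Graf, Cosatto, Bottou, Durdanovic and Vapnik [1] trains support vector machines on parts of the data, merges their support vectors, and feeds the result back to the parts. Theorem 3 of [1] states that this process reaches the global optimum after finitely many layers. Its proof observes that the objective eventually stops growing, derives the Karush–Kuhn–Tucker (KKT) conditions on each part, and combines them into the KKT conditions for the whole training set.

The last step requires the parts to agree on the threshold of the classifier. Burges and Crisp [2] showed that the threshold need not be unique when all support vectors are at bound. Section 4 turns this into a counterexample to Theorems 2 and 3 of [1], so the theorem cannot be proved as printed. We have not found this failure recorded elsewhere.

Related schemes exchange support vectors [3] or active constraints [4] over a network. The finite convergence analysis in [4] works in the primal, with a unique minimizer for every subproblem, enforced by tie-breaking if necessary. Our tools come instead from two-variable optimization. Moving weight between two coefficients is the step of Platt's SMO [5], and the violating pair criterion for optimality is due to Keerthi et al. [6]. We prove the part of it that we need. Pairing one coefficient away from its bounds with every other coefficient is the idea behind Cristofari's almost cyclic method [7]. The observation that the objective takes finitely many values is retained from [1].

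Working with pairs removes the threshold from the argument. The result is a two-paragraph proof of a necessary and sufficient condition for convergence. It therefore covers every Cascade for which the conclusion of [1] is true.

## 2 The Cascade and its convergence

In the binary Cascade, the first layer solves one SVM on each part of the data. Later layers merge the support vectors two sets at a time and solve again. The support vectors of the last layer are then added to every part, and a new pass begins. As in [1], we treat a general sequence of layers, of which this is one instance.

### 2.1 Notation (2-class, signed coefficients)

Let $\Omega$ index a finite set of examples $(x_i,y_i)$ with $y_i=\pm1$, and let $K$ be a positive semidefinite kernel. We absorb the labels into the coefficients, so our $\alpha_i$ is the $y_i\alpha_i$ of [1] (compare [8]). The SVM maximizes the concave function

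$$W(\alpha)=\sum_i y_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j) \tag{1}$$

over the *feasible* vectors, those with

$$0\le y_i\alpha_i\le C\ \text{ for all } i,\qquad \sum_i\alpha_i=0. \tag{2}$$

Here $C>0$. The hard margin case $C=\infty$ is allowed when the data are separable in feature space, so that the maxima exist. We write $G_i=\partial W/\partial\alpha_i$, evaluated at the vector $\alpha$ under discussion.

The *support vectors* of $\alpha$ are the indices with $\alpha_i\ne0$. A support vector is *free* if $|\alpha_i|<C$. For $S\subseteq\Omega$, let $W(S)$ be the maximum of $W$ over the feasible vectors that vanish outside $S$. Any maximizer is a *solution on $S$*. For a nonempty family $F$ of subsets, put $W(F)=\max_{S\in F}W(S)$.

Each $\alpha_i$ lies in an interval, either $[0,C]$ or $[-C,0]$. We say that $i$ *can rise* if $\alpha_i$ is below the upper end, and *can fall* if it is above the lower end. A free support vector can do both. A pair $(i,j)$ is *violating* if

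$$i\text{ can rise},\qquad j\text{ can fall},\qquad G_i>G_j. \tag{3}$$

In that case, moving a small amount from $\alpha_j$ to $\alpha_i$ preserves (2) and strictly increases $W$.

### 2.2 Proof of convergence

We first consider a single layer. A family $F$ *tests* a feasible vector $\alpha$ if every set of $F$ contains the support vectors of $\alpha$, and the sets together cover $\Omega$. The test is *blocked* if both of the following hold:

- $\alpha$ has no free support vector.
- There are violating pairs made of two non-support vectors, but no set of $F$ contains such a pair.

**Theorem 1:** If $F$ tests $\alpha$ and $W(F)=W(\alpha)<W(\Omega)$, then the test is blocked.

Proof: No set of $F$ contains a violating pair, since $\alpha$ could then be improved within that set. Every index shares a set with all the support vectors, so *no violating pair involves a support vector*. Let $\beta$ be a solution on $\Omega$ and put $d=\beta-\alpha$. By (2) and concavity,

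$$\sum_i d_i=0,\qquad \sum_i G_id_i\ \ge\ W(\beta)-W(\alpha)\ >\ 0. \tag{4}$$

Thus, with weights $|d_i|$, the average of $G$ over the positive entries of $d$ exceeds its average over the negative entries. Hence there are $i,j$ with $d_i>0>d_j$ and $G_i>G_j$. Since $\beta$ is feasible, $(i,j)$ is violating, so it consists of two non-support vectors. Finally, a free support vector $p$ would satisfy $G_i>G_p$ or $G_p>G_j$. Then $(i,p)$ or $(p,j)$ would be violating, which we have excluded. ∎

For a sequence of families $(F_t)$, let $\alpha^t$ be a solution on a best set of $F_t$, so that $W(\alpha^t)=W(F_t)$. Ties between sets or solutions may be resolved in any way.

**Definition 1** (from [1]). The sequence $(F_t)$ is a *Cascade* if:

i) For every $t>1$, some set of $F_t$ contains the support vectors of $\alpha^{t-1}$.

ii) For infinitely many $k$, the family $F_k$ tests $\alpha^{k-1}$.

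We call the layers in ii) *test layers*. The Cascade *converges* if $W(F_t)=W(\Omega)$ for all sufficiently large $t$.

**Theorem 2:** A Cascade converges if and only if infinitely many of its test layers are not blocked.

Proof: By i), $W(F_t)\ge W(\alpha^{t-1})=W(F_{t-1})$. Since $\Omega$ has finitely many subsets, this nondecreasing sequence is eventually constant. If the constant is below $W(\Omega)$, all sufficiently late test layers are blocked, by Theorem 1. If it equals $W(\Omega)$, the late vectors $\alpha^t$ are globally optimal and have no violating pair, so no late test layer is blocked. ∎

The condition can often be checked without looking at the gradient.

**Corollary 1:** A Cascade converges in each of the following cases.

a) For infinitely many test layers $k$, the vector $\alpha^{k-1}$ has a free support vector.

b) $C=\infty$, and some set in some layer contains both classes.

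c) In infinitely many test layers, every two examples of opposite classes share a set.

Proof: Case a) is immediate. In case b), a positive and a negative example form a violating pair at $\alpha=0$, so $W(F_t)>0$ from some layer on. From then on $\alpha^t$ has a support vector, which is free because $C=\infty$, and a) applies. In case c), a zero coefficient can rise only if its label is $+1$ and fall only if its label is $-1$. A violating pair of non-support vectors therefore has opposite labels and lies in a common set, so these layers are not blocked. ∎

### 2.3 Interpretation in terms of the threshold

The proof is complete, and we mention the KKT conditions only to compare it with [1]. For a feasible $\alpha$ vanishing outside $T$, the conditions on $T$ ask for a threshold $b$ such that

$$G_i\le b\ \text{ if } i\in T \text{ can rise},\qquad G_j\ge b\ \text{ if } j\in T\text{ can fall}. \tag{5}$$

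Each set of a layer may admit such a $b$ even though no single $b$ serves them all. This is the gap in [1].

One could close the gap by assuming that the threshold on the set of support vectors is always unique. That case is contained in our result. If a Cascade fails to converge, take the pair $(i,j)$ from the proof of Theorem 1 at a late test layer. No violating pair involves a support vector $m$. Hence $G_m\le G_j$ if $m$ can rise, and $G_m\ge G_i$ if $m$ can fall. Every $b$ in the nontrivial interval $[G_j,G_i]$ then satisfies (5) on the support vectors.

For an SVM without a threshold, the constraint $\sum_i\alpha_i=0$ is absent and *every* Cascade converges. Indeed, suppose $F$ tests $\alpha$ and $W(\alpha)<W(\Omega)$. The inequality in (4) gives an index with $G_id_i>0$. Moving $\alpha_i$ slightly toward $\beta_i$ increases $W$ within any set of $F$ containing $i$. So the sequence $W(F_t)$ cannot become constant below $W(\Omega)$.

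## 3 Distributed optimization with one shared vector

For the standard SVM, a small change to the feedback step rules out blocked tests. The choice of vector follows the largest-gradient rule of [6].

**Theorem 3:** At each test layer $k$ of a Cascade, let $q$ have the largest gradient at $\alpha^{k-1}$ among the non-support vectors with label $+1$, if there are any. If every set of $F_k$ contains $q$ whenever it exists, then no test layer is blocked and the Cascade converges.

Proof: Let $(i,j)$ be a violating pair of non-support vectors. Then $y_i=+1$, so $q$ exists and $G_q\ge G_i>G_j$. Hence $(q,j)$ is also such a pair, and any set containing $j$ contains both. The layer is not blocked, and Theorem 2 applies. ∎

To find $q$, each first-layer machine evaluates the gradient on its own data, as it would for a KKT test, and reports its best candidate. The winner is sent to all machines. By Theorem 1, a test layer that then fails to increase $W$ certifies global optimality.

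## 4 Examples

**A binary Cascade that stalls.** Take the points $\pm1,\pm2,\pm3$ on the real line, labeled by their signs, with $K(x,x')=xx'$ and $C=1/100$. Then

$$W(\alpha)=\sum_i|\alpha_i|-\frac{w^2}{2},\qquad w=\sum_i|\alpha_i||x_i|\le0.12. \tag{6}$$

The derivative of $W$ with respect to $|\alpha_i|$ is $1-w|x_i|\ge0.64$, so $W$ increases strictly with every $|\alpha_i|$.

Consider a subset whose smaller class has $m$ points. By (2), the two classes carry the same total weight, at most $mC$. If it were less than $mC$, we could increase one $|\alpha_i|$ in each class, so at a solution it equals $mC$. It remains to minimize $w$. The solution is therefore unique: it has $|\alpha_i|=C$ on the $m$ points of each class nearest the origin, and vanishes elsewhere.

Run the binary Cascade on the parts $\{-1,1,3\}$ and $\{-3,-2,2\}$, and write $S=\{\pm1,\pm2\}$. Table 1 lists the layers.

| Layer | Sets | Support vectors | $W(F_t)$ |
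|---|---|---|---|
| 1 | $\{-1,1,3\}$, $\{-3,-2,2\}$ | $\{\pm1\}$, $\{\pm2\}$ | 0.0198 |
| 2, 4, 6, … | $S$ | $S$ | 0.0382 |
| 3, 5, 7, … | $S\cup\{3\}$, $S\cup\{-3\}$ | $S$, $S$ | 0.0382 |

**Table 1:** A Cascade that never reaches $W(\Omega)=0.0528$. All values are exact.

Definition 1 is satisfied, with test layers $3,5,7,\dots$. Each is blocked: all support vectors are at bound, and the only pair of non-support vectors, $(3,-3)$, is violating and split between the two sets. The thresholds allowed by (5) are $[0.82,\,0.88]$ on $S\cup\{3\}$ and $[-0.88,\,-0.82]$ on $S\cup\{-3\}$. A test with one common threshold would reveal that the solution is not optimal, but neither machine can improve it. The rule of Theorem 3 shares the point $3$, and the optimum is then reached in layer 3.

**The large experiment of [1].** A solution $\alpha$ on any subset remains feasible when multiplied by $s\in[0,1]$. The derivative of $W(s\alpha)$ at $s=1$ is therefore nonnegative, which gives $W(\alpha)\ge\frac12\sum_i|\alpha_i|$. A solution with $n$ support vectors, none of them free, thus has $W\ge Cn/2$. Table 2 of [1] reports $C=50$, more than 54,000 support vectors and $W<175{,}000$ after every pass, whereas $Cn/2>1{,}350{,}000$. On these figures each pass ended with a free support vector, so the obstruction did not arise in that experiment.

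## References

[1] H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic, V. Vapnik, "Parallel Support Vector Machines: The Cascade SVM", in Advances in Neural Information Processing Systems 17, 2004.

[2] C. J. C. Burges, D. J. Crisp, "Uniqueness of the SVM Solution", in Advances in Neural Information Processing Systems 12, pp. 223–229, 1999.

[3] Y. Lu, V. Roychowdhury, L. Vandenberghe, "Distributed Parallel Support Vector Machines in Strongly Connected Networks", IEEE Transactions on Neural Networks, Vol. 19, 2008.

[4] L. Carlone, V. Srivastava, F. Bullo, G. C. Calafiore, "Distributed Random Convex Programming via Constraints Consensus", arXiv:1207.6226, 2012.

[5] J. C. Platt, "Sequential Minimal Optimization: A Fast Algorithm for Training Support Vector Machines", Technical Report MSR-TR-98-14, Microsoft Research, 1998.

[6] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, K. R. K. Murthy, "Improvements to Platt's SMO Algorithm for SVM Classifier Design", Neural Computation, Vol. 13, pp. 637–649, 2001.

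[7] A. Cristofari, "An almost cyclic 2-coordinate descent method for singly linearly constrained problems", arXiv:1806.07826, 2018.

[8] L. Bottou, C.-J. Lin, "Support Vector Machine Solvers", in Large-Scale Kernel Machines, MIT Press, 2007.
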